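# Waiting Without Foresight: Sharp Limits on Information Freshness Under the Pull Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pull model, a user sends one request to $n$ servers and decides how long to wait for a fresher response. Li et al. optimized the number of responses to wait for. We ask how close any rule that reads the ages of the responses can come to a clairvoyant user. The servers are updated independently, and the response times are arbitrary but independent of the updates.

For stationary update processes with known laws, the best guaranteed ratio of expected Age-of-Information (AoI) is exactly $c_{\rm S}\approx1.5043$, the root of an explicit equation. For Poisson updates with known rates, it is a constant $c_{\rm P}$ defined by a differential equation, numerically $1.484$. Both constants improve on the bound $e/(e-1)\approx1.582$ from ski rental with time-varying prices. The rules that attain them use no information about the response-time distribution, and the lower bounds need only two servers. When the update laws are unknown, $e/(e-1)$ cannot be improved, even for periodic updates.

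Finally, under stationary updates, one parameter-free rule obtains half of the clairvoyant's expected utility for every non-negative, non-increasing utility function. No single rule guarantees a larger fraction for all such utilities and all response times, even for Poisson updates with known rates.

## I. Introduction

Stock quotes, sensor readings, and flight prices lose their value quickly. The Age-of-Information (AoI) measures this staleness by the time since the data in hand were generated [1]. When such data are replicated on servers that are refreshed at different moments, the quickest server need not be the freshest. A user who has one answer may therefore gain by waiting for another, although the first answer grows older in the meantime.

Sang, Li, and Ji [2] and Li et al. [3] captured this tradeoff in the *Pull* model. They analyzed the $(n,k)$ replication scheme, in which the user queries $n$ servers and keeps the freshest of the first $k$ responses. For identical servers with Poisson updates and exponential response times, they found the best $k$ for the expected AoI and, in [3], for an exponential utility. They also considered uniform and Gamma response times, and identified heterogeneous servers and unknown parameters as obstacles.

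These results optimize within one family of schemes. Outside the exponential case, that family can lose a factor approaching $n$ (Section III). The ultimate limit on any improvement is set by a *clairvoyant* user, who knows all response times and ages in advance. *We determine exactly how close to this limit a real user can be guaranteed to come.*

Ski rental with time-varying prices [4] gives a first answer, $e/(e-1)$, which is optimal for arbitrary prices. Ages, however, are not arbitrary prices. A request falls at a uniformly random position within each server's current inter-update interval. This fact lowers the constant for the expected AoI, and it makes a constant guarantee possible for general utilities.

Our contributions are as follows. Throughout, the update processes are independent of one another and of the response times.

- For stationary updates with known laws, we give a rule whose expected AoI is at most $c_{\rm S}\approx1.5043$ times the clairvoyant's. For Poisson updates with known rates, the factor is $c_{\rm P}\approx1.484$. The servers may be heterogeneous, and the response times may be correlated and of unknown distribution (Theorem 1).
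- We construct two-server systems in which no rule beats these constants, even with all distributions known (Theorem 2). The constant $c_{\rm P}$ is also optimal for identical Poisson servers whose response times are i.i.d. with an unknown distribution (Corollary 1).
- Without knowledge of the update laws or the response times, the optimal ratio returns to $e/(e-1)$, already for two periodic servers (Theorem 3).
- For stationary updates, the break-even rule obtains half of the clairvoyant's expected utility for all non-negative, non-increasing utilities at once (Theorem 4). For rules that know neither the utility nor the response times, one half is optimal (Theorem 5).

Section II reviews earlier work, and Section III defines the model. Sections IV and V treat the expected AoI and the AoI-based utility, respectively. Section VI concludes.

## II. Related Work

The Pull model with replication originates in [2], [3], where the benchmark is the best fixed $k$. Query AoI [5] also measures freshness at the moment of use, but it controls when updates are requested rather than when to stop collecting replicas. To our knowledge, the optimal ratio to a clairvoyant user has not been determined for the Pull model.

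Our problem is related to ski rental: waiting corresponds to renting, and the age of the accepted response is the purchase price. The classical deterministic and randomized ratios are $2$ and $e/(e-1)$ [6], [7]. The closest earlier result is that of Chawla et al. [4, Lemma 3.1]. For any non-increasing prices $a_1,a_2,\dots$ revealed online, they give a randomized rule with expected cost at most $\frac{e}{e-1}\min_j(j-1+a_j)$. Ma and Tzamos [8] obtain the same two ratios for super-martingale prices.

Other work weakens the ski-rental adversary through a random season length [9], [10], or through a random signal about that length [11]. In our problem the timing remains adversarial, and the randomness lies in the prices. Cost-minimization prophet inequalities [12] also use a clairvoyant benchmark, but without recall or a waiting cost.

We borrow three ideas. Equalizing the online and offline cost rates is standard in ski rental [7]. Conditioning a winner on its competitors is familiar from the lookahead auction [13]. Our lower bounds average over inputs, as in Yao's principle [14]. The main new step in the upper bounds is a reduction from any number of heterogeneous servers to a single age, with no loss in the ratio.

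## III. System Model

At time $0$, the user sends a request to servers $1,\dots,n$. Let $A_i$ be the AoI at server $i$ at that time, and let $L_i$ be the length of the inter-update interval of server $i$ that contains time $0$.

The update processes are independent, stationary, simple point processes that are almost surely nonempty. We use stationarity only through the following standard fact [15, Ch. 8]:

$$\text{given } L_i,\ \text{the age } A_i \text{ is uniform on } [0,L_i]. \tag{1}$$

For *periodic* updates with a uniformly random phase, $L_i$ is constant. For *Poisson* updates with rate $\lambda_i$, the age $A_i$ is exponential with rate $\lambda_i$.

The response of server $i$ arrives at time $R_i\in[0,\infty)$ and reveals $i$ and $A_i$. The vector $R=(R_1,\dots,R_n)$ is independent of the update processes and otherwise has an arbitrary law.

A *waiting rule* chooses a stopping time $\tau$ using the responses received so far and, possibly, private randomness. The AoI at the user's side is

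$$\Delta=\tau+\min_{i:\,R_i\le\tau}A_i .$$

We set $\Delta=\infty$, with zero utility, if the user never stops or stops without a response. The $(n,k)$ scheme is the rule $\tau=R_{(k)}$, where $R_{(k)}$ is the $k$-th smallest response time.

Put $X_i=R_i+A_i$. Every rule satisfies

$$\Delta\ \ge\ X\triangleq\min_i X_i ,$$

and the clairvoyant user attains $X$.

*Example.* Take $n\ge2$ Poisson servers of rate $\lambda$. Let the response times be i.i.d., equal to $q^{1/2-n}$ with probability $q$ and to $0$ otherwise. Then $\mathbb E[R_{(1)}]=\sqrt q$ and $\mathbb E[R_{(2)}]\ge1/\sqrt q$. As $q\to0$, the expected AoI of the best $(n,k)$ scheme tends to $1/\lambda$, while $\mathbb E[X]\to1/(n\lambda)$.

We therefore allow all waiting rules and ask two questions.

*(Q1): What is the smallest $c$ for which $\mathbb E[\Delta]\le c\,\mathbb E[X]$ can be guaranteed for all response times?*

*(Q2): What fraction of the clairvoyant's expected utility can one rule guarantee for all response times and all utility functions?*

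## IV. AoI Minimization

This section answers (Q1). We first define the two constants (Section IV-A), then attain them (Section IV-B), and then prove that they are optimal (Section IV-C). Section IV-D treats unknown distributions.

### A. The Constants and Their Profiles

Let $c_{\rm S}$ be a root of

$$(c-1)\exp\!\left(\frac{\pi-\arctan\sqrt{4c-1}}{\sqrt{4c-1}}\right)=\sqrt c,\qquad c>1. \tag{2}$$

The two sides cross between $1.50$ and $1.51$. Theorems 1 and 2 identify any root with the optimal ratio, so the root is unique. Its value is $c_{\rm S}\approx1.5043$.

Let $h$ be the unique bounded positive solution on $[0,\infty)$ of

$$h'(v)=h(v)-\frac{v}{v+h(v)}, \tag{3}$$

and put $c_{\rm P}=1+h(0)$. Existence and uniqueness are proved in Appendix A. Numerical integration gives $c_{\rm P}\approx1.484$; no proof uses this decimal value.

Let $G$ be either the uniform law on $I=[0,1]$ or the unit exponential law on $I=[0,\infty)$. Write $g$ for its density and $\bar G$ for its tail. Set $c=c_{\rm S}$ in the first case and $c=c_{\rm P}$ in the second.

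**Lemma 1.** *In each case there is a concave increasing bijection $b:I\to I$, continuously differentiable in the interior of $I$, such that $b(s)\ge s$, $\int_0^1 ds/b(s)<\infty$, and*

$$\bar G(b(s))+b(s)\,g(b(s))\,b'(s)=c\,\bar G(s) \tag{4}$$

*in the interior of $I$.*

The proof is in Appendix A. We call $b$ the *profile*.

To interpret it, suppose that the user holds one response of age $\xi\sim G$ and accepts it at time $\eta=b^{-1}(\xi)\le\xi$. Then $\eta$ has tail $\bar G(b(s))$ and density $g(b(s))b'(s)$. Integrating (4) gives, for $0\le x\le y\le\infty$,

$$\mathbb E\!\left[\int_x^y\mathbf 1\{\eta>s\}\,ds+\xi\,\mathbf 1\{x\le\eta<y\}\right]
=c\,\mathbb E\!\left[\int_x^y\mathbf 1\{\xi>s\}\,ds\right]. \tag{5}$$

Thus, on every time interval, the user accumulates exactly $c$ times the expected cost of the clairvoyant.

### B. Optimal Waiting Rules

**Theorem 1.** *The following hold for every $n$.*

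*(i) For stationary updates, there is a rule, depending only on the update laws, such that $\mathbb E[\Delta]\le c_{\rm S}\mathbb E[X]$ for every law of $R$.*

*(ii) For Poisson updates, there is a deterministic rule, depending only on the rates, such that $\mathbb E[\Delta]\le c_{\rm P}\mathbb E[X]$ for every law of $R$.*

Both parts use the same construction. Let $r_1<\dots<r_m$ be the distinct response times, and put $r_{m+1}=\infty$. *Phase $k$* is the interval $[r_k,r_{k+1})$, and $\mathcal K_k=\{j:R_j\le r_k\}$ is the set of servers heard so far. The *leader* $i_k$ minimizes $X_j$ over $\mathcal K_k$; it is almost surely unique.

**The window rule.** At the start of phase $k$, with $i=i_k$, compute the *window*

$$W_k=\begin{cases}\min\Big\{L_i,\ \min\limits_{j\in\mathcal K_k\setminus\{i\}}X_j-R_i\Big\}&\text{in case (i)},\\[2mm] \Big(\sum_{j\in\mathcal K_k}\lambda_j\Big)^{-1}&\text{in case (ii)},\end{cases}$$

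where an empty minimum is $\infty$. Replace any previous alarm by

$$\sigma_k=R_i+W_k\,b^{-1}(A_i/W_k).$$

Stop when the current alarm rings, and use the freshest response.

In case (i), the user does not observe $L_i$. On receiving $A_i$, the user draws a substitute from the conditional law of $L_i$ given $A_i$. The resulting pairs are independent and have the same laws as the true pairs $(A_i,L_i)$, so we continue to write $L_i$ for the substitute. For renewal updates, the substitute is an inter-update time conditioned to exceed $A_i$.

*Proof of Theorem 1.* Since $R$ is independent of the ages, we may fix $R$.

*Step 1: No alarm is set in the past.* We show by induction that $\sigma_k\ge r_k$ whenever the rule has not stopped before $r_k$.

If the leader arrived at $r_k$, the claim is immediate. Otherwise $i_k=i_{k-1}$, and both definitions of the window give $W_k\le W_{k-1}$. Since $b^{-1}$ is convex and vanishes at $0$, the function $w\mapsto w\,b^{-1}(a/w)$ is non-increasing. Hence $\sigma_k\ge\sigma_{k-1}$. By induction, $\sigma_{k-1}\ge r_{k-1}$. That alarm did not ring in phase $k-1$, so $\sigma_{k-1}\ge r_k$, which proves the claim.

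Consequently, the rule stops at $\sigma_k$ in the first phase with $r_k\le\sigma_k<r_{k+1}$. Define, for every phase whether or not the rule reaches it,

$$C_k=\int_{r_k}^{r_{k+1}}\mathbf 1\{\sigma_k>t\}\,dt+A_{i_k}\mathbf 1\{r_k\le\sigma_k<r_{k+1}\},\qquad
B_k=\int_{r_k}^{r_{k+1}}\mathbf 1\{X>t\}\,dt .$$

The freshest response is at least as fresh as the leader, and all $C_k$ are non-negative. Therefore

$$\Delta\le r_1+\sum_k C_k,\qquad X=r_1+\sum_k B_k. \tag{6}$$

*Step 2: The law of the leader's age.* Condition on $i_k=i$ and $W_k=w$. We do not condition on the rule having reached phase $k$. Put

$$\xi=A_i/w,\qquad x=(r_k-R_i)/w,\qquad y=(r_{k+1}-R_i)/w .$$

We claim that on $[x,\infty)$ the conditional density of $\xi$ is a constant multiple of $g$.

In case (i), fix $L_i$ and the ages of all other servers. These determine the value $w$ that the window takes if $i$ leads. Up to a null set, $i$ leads exactly when $A_i<w$. Since $w\le L_i$, fact (1) shows that $\xi$ is then uniform on $[0,1]$.

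In case (ii), the window is deterministic. If $a\ge r_k-R_i$, then $R_i+a\ge R_j$ for every $j\in\mathcal K_k$. Hence

$$\mathbb P(i_k=i,\ A_i\in da)=\lambda_ie^{-\lambda_ia}\prod_{j\in\mathcal K_k\setminus\{i\}}e^{-\lambda_j(R_i+a-R_j)}\,da ,$$

which is a constant multiple of $e^{-a/w}\,da$. This proves the claim.

*Step 3: Comparison within a phase.* Every server outside $\mathcal K_k$ has $X_j\ge r_{k+1}$. So, for $t$ in phase $k$, we have $X>t$ if and only if $X_i>t$. With $\eta=b^{-1}(\xi)$, it follows that

$$C_k=w\left(\int_x^y\mathbf 1\{\eta>s\}\,ds+\xi\,\mathbf 1\{x\le\eta<y\}\right),\qquad
B_k=w\int_x^y\mathbf 1\{\xi>s\}\,ds .$$

Both quantities vanish when $\xi<x$, because $\eta\le\xi$. Step 2 and (5) therefore give $\mathbb E[C_k]=c\,\mathbb E[B_k]$. By (6),

$$\mathbb E[\Delta]\le r_1+c\,(\mathbb E[X]-r_1)\le c\,\mathbb E[X].\qquad\blacksquare$$

*Remark.* The rules use no information about servers that have not yet responded, not even their number. If each response also states the time of the server's next scheduled update, then $L_i$ is observed. Rule (i) is then deterministic and needs no distributional knowledge.

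### C. Matching Lower Bounds

**Theorem 2.** *Let $c=c_{\rm S}$ for periodic updates and $c=c_{\rm P}$ for Poisson updates. For every $\epsilon>0$, there is a system with updates of that type in which every rule, even one that knows all distributions, has*

$$\mathbb E[\Delta]\ge(c-\epsilon)\,\mathbb E[X].$$

*The system can be chosen to have either (a) two servers with independent bounded response times, or (b) identical update laws and exchangeable bounded response times.*

*Proof.* We construct a delay against which the profile is an optimal reply. In the uniform case, extend $b$ by $b(s)=1$ for $s>1$. Let $T$ be independent of the ages, with

$$\mathbb P(T>t)=H(t)\triangleq\exp\!\left(-\int_0^t\frac{ds}{b(s)}\right).$$

The integral is finite for finite $t$ by Lemma 1. It diverges as $t\to\infty$ because a concave function grows at most linearly. Thus $0<T<\infty$ almost surely.

Suppose that the user holds a response of age $a$ at time $0$ and receives nothing further until $T$. Once its private randomness is fixed, the rule has a *plan* $s\in[0,\infty]$, the time at which it stops if nothing further has arrived. Its AoI is at least $\min\{s,T\}+a\mathbf 1\{s<T\}$, which has mean

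$$C(a,s)=\int_0^sH(t)\,dt+aH(s).$$

We have $\partial_sC(a,s)=H(s)\,(1-a/b(s))$. For $a\in I$, the minimum $\Phi(a)$ over $s$ is therefore attained at $s=b^{-1}(a)$. Let $\xi\sim G$ be independent of $T$. Applying (5) with $x=0$ and $y=T$ gives

$$\mathbb E[\Phi(\xi)]=c\,\mathbb E[\min\{\xi,T\}].$$

To obtain bounded response times, put $T_M=\min\{T,M\}$, and let $\Phi_M(a)$ be the corresponding infimum over plans. Then

$$\Phi_M(a)\ge\min\Big\{\Phi(a),\ \int_0^MH(t)\,dt\Big\}.$$

The right side increases to $\Phi(a)$ as $M\to\infty$, because $\Phi(a)\le C(a,\infty)$. By monotone convergence, we can fix $M$ such that

$$\mathbb E[\Phi_M(\xi)]>(c-\epsilon)\,\mathbb E[\min\{\xi,T_M\}]. \tag{7}$$

For (a), let server 1 have age $\xi\sim G$ and respond at $0$. Let server 2 have updates of the same type with mean age $\delta$, and let it respond at $T_M$. Every rule has $\mathbb E[\Delta]\ge\mathbb E[\Phi_M(\xi)]$, whereas

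$$\mathbb E[X]\le\mathbb E[\min\{\xi,T_M\}]+\delta .$$

By (7), the claim holds for small $\delta$.

For (b), give all $n$ servers the age law $G$. One server, chosen uniformly at random, responds at $0$, and the others respond at $T_M$. The smallest of the late ages has mean at most $1/(n-1)$. The same bounds therefore hold with $\delta=1/(n-1)$, and we take $n$ large. $\blacksquare$

*Remark.* Theorems 1 and 2 show that foresight is most valuable, among all stationary update processes, when updates are periodic. They also show that knowing the response-time distribution does not improve the worst-case ratio.

### D. Extensions

*1) Identical servers with i.i.d. response times.* The constant $c_{\rm P}$ remains optimal in the homogeneous model of [3] if the response-time distribution is arbitrary and unknown.

**Corollary 1.** *For every $\epsilon>0$, there are $n$ and $\lambda$ with the following property. For every rule for $n$ Poisson servers of rate $\lambda$, some two-point distribution of i.i.d. response times gives $\mathbb E[\Delta]\ge(c_{\rm P}-\epsilon)\mathbb E[X]$.*

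*Proof.* Take $T_M$ as in (7), and let $\lambda=n^{-1/2}$. Given $T_M$, each server independently responds at $0$ with probability $n^{-1/2}$, and at $T_M$ otherwise. Let $\xi_n$ be the smallest age received at time $0$, with $\xi_n=\infty$ if there is none. Then

$$\mathbb P(\xi_n>a)=\big(1-n^{-1/2}(1-e^{-a/\sqrt n})\big)^n\longrightarrow e^{-a}.$$

The observations at time $0$ are independent of $T_M$. Hence $\mathbb E[\Delta]\ge\mathbb E[\Phi_M(\xi_n)]$, where $\Phi_M(\infty)=\mathbb E[T_M]$. Also,

$$X\le\min\{\xi_n,T_M\}+\min_iA_i,\qquad \mathbb E[\min_iA_i]=n^{-1/2}.$$

The function $\Phi_M$ is bounded and is $1$-Lipschitz on $[0,\infty)$. By (7), there is thus an $n$ for which every rule satisfies $\mathbb E[\Delta]>(c_{\rm P}-\epsilon)\mathbb E[X]$. For each rule, this inequality holds conditionally on some value of $T_M$. Given that value, the response times are i.i.d. $\blacksquare$

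*2) Unknown update laws.* The improvement over $e/(e-1)$ in Theorem 1(i) requires information about the updates.

**Theorem 3.** *Consider rules that are given neither the update laws nor the law of $R$. For every such rule and every $\epsilon>0$, there is a system of two periodic servers with deterministic response times in which*

$$\mathbb E[\Delta]\ge\Big(\frac e{e-1}-\epsilon\Big)\mathbb E[X].$$

*Conversely, one such rule has $\mathbb E[\Delta]\le\frac e{e-1}\mathbb E[X]$ in every system.*

The converse is the continuous-time form of [4, Lemma 3.1]. The lower bound needs a separate argument from the classical one, because the adversary controls only the period and not the realized age. Both parts are proved in Appendix B.

## V. AoI-based Utility Maximization

We now answer (Q2). As in [3], a *utility function* is any non-increasing $U:[0,\infty)\to[0,\infty)$. Examples are the exponential utility $e^{-ax}$ and the deadline utility $\mathbf 1\{x\le d\}$.

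### A. One Rule for All Utilities

The *break-even rule* stops at time $\tau=X$. To implement it, the user starts a timer of length $A_i$ when response $i$ arrives and stops when the first timer expires. It is the analogue of the deterministic ski-rental rule [6], and it has no parameters.

**Theorem 4.** *For stationary updates, every law of $R$, and every utility function $U$, the break-even rule satisfies*

$$\mathbb E[U(\Delta)]\ge\tfrac12\,\mathbb E[U(X)].$$

*In particular, $\mathbb P(\Delta\le d)\ge\frac12\mathbb P(X\le d)$ for all $d$.*

*Proof.* Fix $R$. Condition on the leader $i$ of the last phase and on its window $w$, defined as in case (i) of Theorem 1. By Step 2 of that proof, $A_i$ is uniform on $[0,w]$. Moreover, $X=R_i+A_i$ and $\Delta\le R_i+2A_i$. The conditional expected utility is therefore at least

$$\frac1w\int_0^wU(R_i+2a)\,da=\frac1{2w}\int_0^{2w}U(R_i+a)\,da\ \ge\ \frac1{2w}\int_0^{w}U(R_i+a)\,da .$$

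The last expression is half of the conditional mean of $U(X)$. $\blacksquare$

*Remark.* For arbitrary ages, no positive constant is possible. Let $A_j=2(n-j)$. In scenario $m\in\{1,\dots,n\}$, let $R_j=j$ for $j\le m$, let $R_j=2n$ for $j>m$, and set the deadline $d=2n-m$. The clairvoyant meets the deadline, while a rule meets it only by stopping at time $m$. Up to that time, scenario $m$ looks like scenario $n$. Hence every rule succeeds with probability at most $1/n$ in some scenario.

### B. The Factor One Half Is Optimal

**Theorem 5.** *For every $\rho>1/2$, there are $n$ and Poisson rates $\lambda_1,\dots,\lambda_n$ with the following property. For every rule, which may know the rates, there are deterministic response times and a deadline $d$ such that*

$$\mathbb P(\Delta\le d)<\rho\,\mathbb P(X\le d).$$

The proof is in Appendix C. In the construction, servers with rapidly increasing update rates respond one after another, and the gaps between responses vary over many scales. A rule that stops early in a gap is likely to accept a response too old for the deadline. A rule that waits is likely to let a useful response expire.

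## VI. Conclusion

We determined how close a user in the Pull model can be guaranteed to come to a clairvoyant when the response times are arbitrary and independent of the updates. For the expected AoI, the optimal ratio is $c_{\rm P}$ for known Poisson updates, $c_{\rm S}$ for known stationary updates, and $e/(e-1)$ for unknown stationary updates. For one rule serving all utility functions under stationary updates, the optimal fraction is $1/2$.

These are worst-case constants over response times, and particular distributions can admit better ratios. We have not determined the optimal ratio for i.i.d. response times with a known distribution, for Poisson updates with unknown rates, or for a single utility function known in advance.

## Appendix

### A. Proof of Lemma 1

*Uniform case.* Let $c=c_{\rm S}$, $\omega=\frac12\sqrt{4c-1}$, and $u_1=(\pi-\arctan2\omega)/\omega$. For $0\le u\le u_1$, define

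$$\beta(u)=\frac{c-1}{\omega}\,e^{u/2}\sin\omega u,\qquad s(u)=\int_0^u\beta(v)\,dv .$$

Then $\beta''-\beta'+c\beta=0$, with $\beta(0)=0$ and $\beta'(0)=c-1$. Integrating this equation gives

$$1-\beta(u)+\beta'(u)=c\,(1-s(u)). \tag{8}$$

The ratio $\beta'/\beta=\frac12+\omega\cot\omega u$ decreases from $\infty$ to $0$ on $(0,u_1]$. Since $\sin\omega u_1=\omega/\sqrt c$, equation (2) says that $\beta(u_1)=1$. Then (8) gives $s(u_1)=1$.

Define $b(s(u))=\beta(u)$. This is an increasing bijection of $[0,1]$. It is concave because $b'=\beta'/\beta$ decreases, and hence $b(s)\ge s$. Since $bb'=\beta'$, equation (8) is exactly (4). Finally, $\int_0^1ds/b(s)=u_1<\infty$.

*Exponential case.* We first construct $h$. For $N>0$, solve (3) backward from $h_N(N)=1$. As long as the solution is positive,

$$h_N(v)=e^{-(N-v)}+\int_v^Ne^{-(u-v)}\frac{u}{u+h_N(u)}\,du .$$

This gives $h_N\le1$, and in turn

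$$h_N(v)\ge\gamma\triangleq\int_0^\infty e^{-u}\frac u{u+1}\,du>0 .$$

So $h_N$ extends to all of $[0,N]$, takes values in $[\gamma,1]$, and is $1$-Lipschitz. As $N\to\infty$, a subsequence converges locally uniformly to a solution $h:[0,\infty)\to[\gamma,1]$.

The right side of (3) has derivative at least $1$ with respect to $h$. The difference between two distinct positive solutions therefore grows at least exponentially, so the bounded positive solution is unique.

Now put

$$s(v)=\int_0^v\frac{u}{u+h(u)}\,du .$$

This is an increasing bijection of $[0,\infty)$ with $s(v)\le v$. Let $b$ be its inverse. Then $b(s)\ge s$ and $b'=1+h(b)/b$. The function $h(v)/v$ is non-increasing, because

$$h-vh'=h-vh+\frac{v^2}{v+h}\ \ge\ h-vh+(v-h)=v(1-h)\ \ge\ 0 .$$

Hence $b$ is concave.

To verify (4), let $z(v)=1+v+h(v)$. Equation (3) gives

$$\frac{z'}{z}=\frac h{v+h}=1-s'(v),$$

so $z(v)=c_{\rm P}e^{v-s(v)}$. Since $1+bb'=z(b)$, we obtain $e^{-b}(1+bb')=c_{\rm P}e^{-s}$, which is (4). Finally,

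$$\int_0^1\frac{ds}{b(s)}=\int_0^{b(1)}\frac{dv}{v+h(v)}<\infty .\qquad\blacksquare$$

### B. Proof of Theorem 3

*Lower bound.* Let $V$ have density $(3-v)e^{-v}/2$ on $[0,1]$, with the remaining mass $1/(2e)$ at the point $2$. Let $Y$ be independent of $V$ with density $2u$ on $[0,1]$, and put $Z=V/Y$. The density of $Z$ is

$$f(z)=2z^{-3}\,\mathbb E[V^2\mathbf 1\{V<z\}].$$

We check that $f(z)\le\mathbb P(Z>z)$ in each of three ranges.

- For $z<1$, both sides equal $e^{-z}$.
- For $1<z<2$, we have $f(z)=z^{-3}/e$ and $\mathbb P(Z>z)=(1+z^{-2})/(2e)$.
- For $z>2$, we have $f(z)=(2/z)\,\mathbb P(Z>z)$.

Put $\psi(r,z)=\min\{r,z\}+\mathbf 1\{r<z\}$. For every $r\in[0,\infty]$, it follows that

$$\mathbb E[\psi(r,Z)]=\int_0^r\mathbb P(Z>z)\,dz+\mathbb P(Z>r)\ge1. \tag{9}$$

Also, $\mathbb E[\min\{1,Z\}]=1-1/e$.

For $L\in[1,N]$, let server 1 have period $L$ and respond at $0$. Let server 2 have period $1$ and respond at $LV$. Write $\mathbb E_L$ for expectation in this system, and write $A_1=a=Lu$, with $u$ uniform on $[0,1]$.

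Fix the rule's private randomness. Its plan $s(a)$ does not depend on $L$ or $V$, and

$$\Delta\ge a\,\psi\big(s(a)/a,\ V/u\big).$$

Fix $\delta\in(0,1/5)$ and $N>1/\delta$. We integrate against $L^{-2}dL$, substitute $a=Lu$, and keep only the region $1\le a\le\delta N$, $\delta\le u\le1$. This gives

$$\int_1^N\mathbb E_L[\Delta]\,\frac{dL}{L^2}\ \ge\ \frac12\int_1^{\delta N}\frac{da}a\int_\delta^12u\,\mathbb E\big[\psi(s(a)/a,V/u)\big]\,du\ \ge\ \frac{1-5\delta}2\,\ln(\delta N).$$

The last step uses (9) and the bound $\psi(r,V/u)\le2/u+1$, by which the range $u<\delta$ contributes at most $5\delta$. The inequality survives averaging over the private randomness.

On the other hand, $X\le L\min\{u,V\}+1$. Therefore

$$\int_1^N\mathbb E_L[X]\,\frac{dL}{L^2}\ \le\ \frac{1-1/e}{2}\,\ln N+1 .$$

Letting $N\to\infty$ and then $\delta\to0$, the ratio of the two bounds tends to $e/(e-1)$. Hence some fixed values of $L$ and $V$ give the required system.

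*Upper bound.* Let $\varphi(z)=\min_i(R_i+zA_i)$. Draw $z$ with density $e^z/(e-1)$ on $[0,1]$, and stop at $\varphi(z)$. This is implemented by starting a timer of length $zA_i$ at each response.

For all but finitely many $z$, the server attaining the minimum has age $\varphi'(z)$. For fixed ages and response times, the expected AoI is thus at most

$$\frac1{e-1}\int_0^1e^z\big(\varphi(z)+\varphi'(z)\big)\,dz=\frac{e\,\varphi(1)-\varphi(0)}{e-1}\le\frac e{e-1}\,X.\qquad\blacksquare$$

### C. Proof of Theorem 5

*Construction.* Fix $\delta\in(0,1/3)$ small enough that $p\triangleq\delta(8+\ln(1/\delta))<1$. Fix integers $n$ and $Q\ge2$, and let $\lambda_j=Q^j$.

Let $\ell_1,\dots,\ell_n$ be i.i.d. on $[\delta,1]$, with $\mathbb P(\ell_j\ge s)=\delta/s$ for $\delta\le s\le1$. Put

$$R_1=0,\qquad R_{j+1}=R_j+\ell_j/\lambda_j\quad(1\le j\le n).$$

The time $R_{n+1}$ is only a marker; no response arrives then. Let $J\ge1$ be an independent integer with $\mathbb P(J\ge j)=(1-p)^{j-1}$. The deadline is $D=R_{\min\{J,n\}+1}$.

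We show that, for suitable parameters, every rule has $\mathbb P(\Delta\le D)<\rho\,\mathbb P(X\le D)$. Conditioning on a suitable value of $(R,D)$ then proves the theorem.

*The clairvoyant.* The events $\{\lambda_jA_j\le\ell_j\}$ are independent. Each has probability

$$p_0=\int_0^1e^{-a}\min\{1,\delta/a\}\,da\ \ge\ \int_0^1(1-a)\min\{1,\delta/a\}\,da\ \ge\ \delta\ln(1/\delta).$$

If one of them occurs with $j\le\min\{J,n\}$, then $X\le R_{j+1}\le D$. Summing over the first such $j$ gives

$$\mathbb P(X\le D)\ \ge\ \sum_{j=1}^np_0\big((1-p_0)(1-p)\big)^{j-1}\ \ge\ \big(1-(1-p)^n\big)\frac{p_0}{p_0+p}. \tag{10}$$

*A bound for one gap.* Let $\ell$ have the law of $\ell_j$. For all $a>0$ and $s\in[0,\infty]$, we claim that

$$4\,\mathbb P(\ell\ge s+a)-\mathbb P(\ell>s)\ \le\ \kappa(a)\triangleq\begin{cases}3,&a\le3\delta,\\ \delta/a,&3\delta<a\le1,\\0,&a>1.\end{cases} \tag{11}$$

The left side is always at most $3$, and it is non-positive if $s+a>1$. So assume that $a>3\delta$ and $s+a\le1$. If $s<\delta$, the left side is at most $4\delta/a-1\le\delta/a$. If $s\ge\delta$, it equals $4\delta/(s+a)-\delta/s$, which is at most $\delta/a$ because $4/(s+a)\le1/s+1/a$. This proves (11). Moreover,

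$$\int_0^\infty\kappa(a)e^{-a}\,da\le9\delta+\delta\ln\frac1{3\delta}\le p. \tag{12}$$

*The user.* Fix the rule's private randomness, and let $\theta=1/(Q-1)$. Let $\mathcal E$ be the event that $\lambda_jA_j>\theta$ for all $j$. Then $\mathbb P(\mathcal E^c)\le n\theta$. Given $\mathcal E$, the variables $\xi_j=\lambda_jA_j-\theta$ are i.i.d. unit exponentials, independent of $J$ and of the $\ell_j$.

Suppose that $\mathcal E$ holds and that the user meets the deadline using server $j$. Then $R_j\le\tau$ and $\tau+A_j\le D$. In particular $R_j<D$, so $j\le J$. Also,

$$D\le R_{j+1}+\sum_{i>j}Q^{-i}\le R_{j+1}+\theta/\lambda_j .$$

Combining these inequalities gives

$$\lambda_j(\tau-R_j)+\xi_j\le\ell_j. \tag{13}$$

In particular, the user stops in the gap $[R_j,R_{j+1})$.

On the event $\{\tau\ge R_j\}$, let $R_j+s_j/\lambda_j$ be the time at which the rule stops if no further response arrives. This event is determined by $(\xi_i,\ell_i)_{i<j}$. The plan $s_j$ is determined by those variables together with $\xi_j$, and $\ell_j$ is independent of all of them. Define

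$$y_j=\mathbb P(\tau\ge R_j\mid\mathcal E),\qquad q_j=\mathbb P(\tau\ge R_j,\ s_j+\xi_j\le\ell_j\mid\mathcal E).$$

We have $y_j-y_{j+1}=\mathbb P(\tau\ge R_j,\ s_j<\ell_j\mid\mathcal E)$. So (11) and (12) give

$$4q_j-(y_j-y_{j+1})\le p\,y_j .$$

The rule's behavior is independent of $J$. By (13),

$$\mathbb P(\Delta\le D\mid\mathcal E)\ \le\ \sum_{j=1}^n(1-p)^{j-1}q_j\ \le\ \frac14\sum_{j=1}^n(1-p)^{j-1}\big((1+p)y_j-y_{j+1}\big)\ \le\ \frac{1+p}4 .$$

The last inequality holds because $y_1=1$ and, since $(1-p)(1+p)\le1$, every other $y_j$ has a non-positive coefficient. After averaging over the private randomness, every rule satisfies

$$\mathbb P(\Delta\le D)\le\frac{1+p}4+\frac n{Q-1}. \tag{14}$$

*Choice of parameters.* As $\delta\to0$, we have $p\to0$ and

$$\frac{p_0}{p_0+p}\ge\frac{\ln(1/\delta)}{8+2\ln(1/\delta)}\longrightarrow\frac12 .$$

Choose $\delta$ small, then $n$ large, and then $Q$ large. For any $\epsilon>0$, this makes the bound (10) at least $\frac12-\epsilon$ and the bound (14) at most $\frac14+\epsilon$. Since $\rho>1/2$, a small enough $\epsilon$ gives $\mathbb P(\Delta\le D)<\rho\,\mathbb P(X\le D)$ for every rule. $\blacksquare$
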